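# The single-loop error of iterative belief propagation by interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of Bidyuk and Dechter's formula for the error of iterative belief propagation (IBP) at the sink of a binary single-loop Bayesian network. As a function of the root prior, the error is a polynomial of degree at most two that vanishes at 0 and 1. It is therefore determined by its quadratic coefficient, which can be read off the messages. The exact marginal is never computed. Separately, we prove a version of their ϵ-cutset hypothesis under a consistency condition, and show that the condition cannot be dropped.

## 1 Introduction

The paper concerns the accuracy of Pearl's belief propagation algorithm [9] on networks with loops. On a singly connected network the algorithm is exact. On a loop it can be wrong even without evidence, because it treats the two parents of the sink as independent.

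The main theorem of Bidyuk and Dechter [1, Theorem 5.1] expresses this error as a product with one factor for each node of the loop. Their proof establishes a lemma on conditional probabilities along a chain, expands the difference between the exact and approximate marginals, and factors the result.

We prove the same formula, for all loop sizes and all probability tables, from three observations about the root prior ϵ (section 4):

1. The belief computed by IBP is at most quadratic in ϵ, and its ϵ² coefficient comes from multiplying slopes.
2. The exact marginal is affine in ϵ.
3. The two agree at ϵ = 0 and ϵ = 1.

The proof uses only the definitions. The ϵ-cutset criterion for general networks, which [1] offers as a hypothesis without proof, is treated independently in section 5.

## 2 Background

**Definition 2.1 (belief networks)** *A* belief network *is a directed acyclic graph on finite-valued variables $X_1,\dots,X_k$, with a conditional probability table (CPT) $P(X_i|pa_i)$ for each variable given its parents. Its joint distribution is $\prod_i P(x_i|x_{pa_i})$.*

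**Definition 2.2 (loops)** *A* loop *is a subgraph that becomes a cycle when directions are ignored. A node of a loop is a* sink *if both of its loop edges point into it, and is* allowed *otherwise. A* loop-cutset *is a set containing an allowed node of every loop. A network without loops is* singly connected.

## 3 The Propagation Algorithm

Let $X$ have parents $U_i$ and children $Y_j$. Its evidence vector $e_X$ is the indicator of the observed value, or is identically 1 if $X$ is unobserved. When activated, $X$ sends the messages

$$\pi_{Y_j}(x)\propto e_X(x)\prod_{k\ne j}\lambda_{Y_k}(x)\sum_u P(x|u)\prod_i\pi_X(u_i), \tag{1}$$

$$\lambda_X(u_i)\propto\sum_x e_X(x)\prod_j\lambda_{Y_j}(x)\sum_{u_k,\,k\ne i}P(x|u)\prod_{k\ne i}\pi_X(u_k). \tag{2}$$

Its belief $BEL(x)$ is given by the right side of (1) with no child omitted. Messages and beliefs are normalized to sum to 1, and messages are initially uniform. One iteration activates every node once, in a fixed order.

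Suppose there is no evidence. Since $\sum_xP(x|u)=1$, equation (2) keeps all λ messages uniform. By (1), each node then sends its children its own belief, which depends only on the messages from its parents. So the beliefs settle from the roots downward in finitely many iterations, at the values determined by

$$BEL(x)=\sum_uP(x|u)\prod_iBEL(u_i). \tag{3}$$

There is no normalizing constant, because the right side already sums to 1 over $x$.

## 4 Error in a Single Loop without Evidence

In this section, the network consists of two branches from a root $A=B_0=C_0$ to a sink $D$:

$$A\to B_1\to\dots\to B_n\to D,\qquad A\to C_1\to\dots\to C_m\to D.$$

Fix either value $d$ of $D$. Let $G=P(D=d)$ be the exact marginal and $G^*=BEL(D=d)$ the value computed by IBP.

**Theorem 4.1 (Bidyuk and Dechter)** *Suppose that all nodes are binary and none is observed. Write*

$$P(A=0)=\epsilon,\qquad d_{ij}=P(D=d|B_n=i,C_m=j),$$

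$$\beta_s^i=P(B_i=0|B_{i-1}=s),\qquad \gamma_s^j=P(C_j=0|C_{j-1}=s).$$

*Then*

$$G-G^*=\epsilon(1-\epsilon)\,(d_{00}-d_{01}-d_{10}+d_{11})\prod_{i=1}^n(\beta_0^i-\beta_1^i)\prod_{j=1}^m(\gamma_0^j-\gamma_1^j). \tag{4}$$

The proof is in appendix 1.

Equation (4) corrects two misprints in the statement in [1]. There the error is defined as $G^*-G$, although the proof computes $G-G^*$, and the signs $(-1)^{B_n}(-1)^{C_m}$ appear outside the sum over $B_n,C_m$. To check the sign, let both branches copy $A$, and let $D=d$ exactly when both parents are 0. Then $G=\epsilon$ and $G^*=\epsilon^2$, in agreement with (4).

Two consequences can be read from the formula:

1. The error is at most $2\epsilon(1-\epsilon)$ in absolute value, so it vanishes as the prior becomes extreme.
2. If every difference in the two products is at most $\rho$ in absolute value, the error is at most $\rho^{n+m}/2$ in absolute value.

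## 5 ϵ-cutset in General Networks

Proposition 1 of [1] suggests that IBP converges and is nearly exact whenever each node of a loop-cutset has very strong support for one value. We consider support that comes from priors or from local evidence, as in the experiments of [1].

Allow $e_X$ to be any nonnegative vector, so that it can absorb the likelihood of an observed child whose only parent is $X$. For a given graph, let θ list all CPT entries and evidence vectors. The posterior is proportional to

$$w_\theta(x)=\prod_i e_{X_i}(x_i)P(x_i|x_{pa_i}).$$

Call $X$ *pinned* at $x'$ if $e_X(x)P(x|u)=0$ for all $u$ and all $x\ne x'$. Observed nodes and roots with deterministic priors are pinned.

**Proposition 5.1 (ϵ-cutset)** *Suppose that under $\theta_0$ the pinned nodes form a loop-cutset, and $w_{\theta_0}$ is not identically zero. Then there are $\epsilon_0,L>0$ such that, whenever $\|\theta-\theta_0\|\le\epsilon\le\epsilon_0$, IBP under θ converges to beliefs within $L\epsilon$ of the exact posterior marginals.*

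The condition on $w_{\theta_0}$ says that the supported values are consistent with each other and with the evidence. Appendix 2 gives the proof, followed by a counterexample when this condition is removed.

## 6 Related work and conclusions

The formula is due to [1], which also notes, as a consequence, that the error vanishes at extreme priors. We use that fact as the starting point. Weiss [10] analyzes single loops with evidence through the eigenvalues of a transfer matrix.

Bolt and van der Gaag [2, 3] call the quantity in (4) the prior convergence error. They give its product form for small loops, and picture it as the gap between a line segment of exact probabilities and a surface of approximate ones. That picture is the closest antecedent of our argument that we know.

The shortest other derivation we know combines two standard facts about binary tree models; see [11, section 2.2] and [4, equation (9) and Proposition 1]. First, the joint table of $B_n,C_m$ differs from the product of its marginals by plus or minus their covariance, which is the determinant of the table. Second, correlations, or determinants, multiply along a path. One then converts the edge factors into CPT differences and sums against the table of $D$.

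That derivation and the one in [1] both calculate the dependence between the parents of the sink. Our proof removes this step. It needs no joint table of the parents, no covariance or determinant identity, and no factoring. It shares with them only the elementary fact that slopes multiply along a chain. The contribution is the observation that the exact marginal has no ϵ² term, so that the whole formula comes from one coefficient of IBP's own output.

For Proposition 5.1, cutting edges at observed nodes comes from [9] and [1, section 4.1]. Contraction is a standard method for proving convergence of IBP [6, 7]. Our counterexample is in the spirit of [5, section 4.3], where deterministic tables drive IBP to a wrong extreme belief. Poor behavior under small priors was reported in [8].

## 7 Appendix 1

**Proof.** [Theorem 4.1]

Hold all other tables fixed and let ϵ vary over $[0,1]$. Write β and γ for the two products in (4).

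By (3),

$$BEL(B_i=0)=\beta_1^i+(\beta_0^i-\beta_1^i)\,BEL(B_{i-1}=0),\qquad BEL(B_0=0)=\epsilon.$$

Slopes multiply under composition, so $BEL(B_n=0)$ and $BEL(B_n=1)$ are affine in ϵ with slopes β and −β. Likewise, the beliefs of $C_m$ have slopes γ and −γ. Hence

$$G^*=\sum_{i,j}d_{ij}\,BEL(B_n=i)\,BEL(C_m=j)$$

is $K\epsilon^2$ plus an affine function of ϵ, where $K=(d_{00}-d_{01}-d_{10}+d_{11})\beta\gamma$.

The exact marginal $G$ is affine in ϵ, because the prior of $A$ occurs just once in the joint distribution.

At $\epsilon=0$ and $\epsilon=1$ the root is constant, so the two branches are independent. The exact marginals then satisfy recursion (3) at every node, including $D$, and so $G=G^*$.

Thus $G-G^*-K\epsilon(1-\epsilon)$ is an affine function of ϵ that vanishes at 0 and 1. It is identically zero. □

## 8 Appendix 2

This appendix concerns only section 5. It uses Pearl's theorem [9]: on a singly connected network, after a number of iterations depending only on the graph, the messages are independent of their initial values and the beliefs are exact.

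**Proof.** [Proposition 5.1]

Choose an assignment $z$ with $w_{\theta_0}(z)>0$. Let $M$ be the set of normalized message vectors in which each message is positive at the value that $z$ gives its variable. For θ near $\theta_0$ and messages in $M$, the term corresponding to $z$ is positive in (1), in (2), and in each belief. So one iteration is a map $F_\theta:M\to M$, and both this map and the beliefs are smooth jointly in θ and the messages.

First take $\theta=\theta_0$. A node pinned at $x'$ sends its children the indicator of $x'$. The messages from its children cancel when (2) is normalized. After one iteration, therefore, IBP behaves as if each edge leaving that node came instead from a separate new root with constant value $x'$. Making this replacement at all pinned nodes breaks every loop and preserves the posterior. By Pearl's theorem, for some $N$ the map $F_{\theta_0}^N$ is constant on $M$. Its value $\mu_0$ is fixed by $F_{\theta_0}$ and gives exact beliefs.

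Let $Q\subset M$ be a small closed ball about $\mu_0$ in the set of normalized message vectors. It is compact and convex, and the derivative of $F_{\theta_0}^N$ along it is zero. By smoothness, for small ϵ the map $F_\theta^N$ is ½-Lipschitz on $Q$. It also sends $Q$ and the uniform initial vector to within $O(\epsilon)$ of $\mu_0$, hence into $Q$. So its iterates from the initial vector converge to its unique fixed point $\mu_\theta$ in $Q$, and $\mu_\theta=\mu_0+O(\epsilon)$.

The point $F_\theta(\mu_\theta)=\mu_0+O(\epsilon)$ also lies in $Q$ and is fixed by $F_\theta^N$, so it equals $\mu_\theta$. By continuity, the full sequence of iterates of $F_\theta$ converges to $\mu_\theta$. The limiting beliefs and the exact posteriors are both within $O(\epsilon)$ of their common values at $\theta_0$. □

**Example (inconsistent supports).** Let $A,A'$ be binary roots whose prior odds of 1 against 0 are $2\eta$ and $\eta$, where $\eta>0$. Let two children $Y_1,Y_2$ each equal the exclusive-or of $A$ and $A'$, and observe both to be 1. For small η, both nodes of the loop-cutset $\{A,A'\}$ strongly support the value 0. The exact posterior of $A=1$ is $2/3$.

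Suppose $A$ sends odds $r$ to $Y_1$. The successive messages along $Y_1\to A'\to Y_2\to A\to Y_1$ have odds $1/r$, $\eta/r$, $r/\eta$ and $2r$. The odds thus double on every circuit, and the same holds in the opposite direction. Hence $BEL(A=1)\to1$, and the limiting error is $1/3$ however small η is.
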